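# On the Convergence of Natural Policy Gradient for Average-Cost MDPs with Infinite State Spaces and Unbounded Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In finite irreducible average-reward MDPs, Natural Policy Gradient (NPG) converges at rate $O(1/T)$ for every constant step size. For queueing systems, whose state spaces are infinite and whose costs are unbounded, the available guarantee is $O(1/\sqrt T)$ and uses step sizes tuned state by state. We prove that the unmodified algorithm does better. Under a one-sided drift condition that allows unstable policies, every iterate is stable, whatever the step sizes. Under moment conditions on the optimal policy, any constant step gives error $O(1/T)$, while geometrically growing steps and policy iteration converge geometrically. We verify all the conditions for a class of queueing networks, and obtain corresponding rates for nonlinear systems with Gaussian noise. The main tool is a normalization of the relative value function that decreases at every state under policy improvement. An example shows that irreducibility and positive recurrence of all policies do not suffice for convergence to the optimum.**

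## I. Introduction

Policy iteration [1] and its smoothed version, Natural Policy Gradient (NPG) [2], are basic methods for solving Markov decision processes (MDPs). For discounted problems, NPG with exact value functions has error $O(1/T)$ for every constant step size $\beta$ [3]. Murthy and Srikant [4] carried this result over to finite average-reward MDPs. Written for costs, their bound is
$$J^{\pi_T}-J^*=O\Big(\frac1{\beta T}+\frac1{\Delta T}\Big),\qquad \Delta=\inf_{\pi,s}\frac{d^\pi(s)}{d^{\pi^*}(s)},$$
where $d^\pi$ is the stationary distribution of policy $\pi$.

Many of the main applications of the average criterion, such as queueing and stochastic control, have infinite state spaces. There some policies have no stationary distribution, and the ratios defining $\Delta$ need not be bounded below. The expert-advice argument of [5] avoids $\Delta$, but it needs steps that are small relative to the value function, which is now unbounded. Existing analyses therefore shrink the step at large states and obtain the rate $O(1/\sqrt T)$ [6], [7].

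We show that neither the modification nor the slower rate is necessary. Our results are as follows.

1. On a general state space, NPG preserves stability for all step sizes. A constant step gives an explicit $O(1/T)$ bound that contains no ratio of stationary distributions (Theorem 5).
2. Geometrically growing steps, and policy iteration, converge geometrically. Geometric ergodicity is required only of the policy being compared against (Theorem 6).
3. For a class of queueing networks we prove the required properties of the optimal policy. Both rates then hold for generalized switches at every arrival rate inside the capacity region (Theorem 10).
4. For nonlinear systems with Gaussian noise and quadratic cost, NPG started from a quadratically stabilizing controller converges to the global optimum. The rate is $O(\log T/T)$ for constant steps and geometric for growing steps (Theorem 11).

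We also show that the convergence theorem of [4] fails on countable state spaces without a tail condition (Proposition 9), and we treat inexact value functions (Theorem 12).

### A. Related Work

For finite average-reward MDPs, linear rates and sample complexities are given in [8], [9], and multichain models are treated in [10]. The linear rates depend on lower bounds for, or ratios of, stationary probabilities.

The closest results on infinite spaces are those of Grosof, Maguluri and Srikant [6], who prove an $O(1/\sqrt T)$ rate for queueing MDPs initialized with MaxWeight. Murthy, Grosof, Maguluri and Srikant [7] allow evaluation errors under a drift condition common to all policies. Both papers use state-dependent steps. Policy optimization for queueing networks is developed computationally in [11], and global convergence for linear-quadratic control is proved in [12].

Convergence of average-cost policy iteration on general spaces was studied by Meyn [13] and by Hernández-Lerma and Lasserre [14]. Meyn showed that, for near-monotone costs, stability is preserved and the relative value functions decrease up to summable corrections. Our Lemma 4 is an exact form of that observation. We know of no earlier convergence rate for policy iteration in the networks of Theorem 10.

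Our normalization is related to the reductions of average-cost to discounted problems in [15]–[17]. Those require hitting times to be bounded over all states and policies, which excludes queues. Once monotonicity is available, our telescoping argument follows [3], [4]. Our treatment of growing steps adapts the averaging view of discounted NPG due to Nanda and Chen [18]. The counterexample modifies a construction of Fisher and Ross [19].

Section II describes the model. Section III states the algorithm and the assumption, gives the convergence analysis, and then discusses the hypotheses, the two applications and inexact evaluation. Section IV concludes.

## II. Model and Preliminaries

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel spaces, and $\mathcal A(s)$ is the set of actions admissible at $s$. The transition kernel is $P$ and the cost is $c(s,a)\in[0,\infty)$. All functions are measurable, and policies are stationary and possibly randomized. A subscript $\pi$ denotes averaging over actions, as in $c_\pi(s)=\int c(s,a)\pi(da|s)$. We write $\mu(f)=\int f\,d\mu$.

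Fix a probability measure $\nu$ and a function $m\ge0$ with $P(\cdot|s,a)\ge m(s,a)\nu(\cdot)$. As in Nummelin's splitting [20], the chain regenerates from $\nu$ with probability $m(s,a)$. This probability may vanish on most of the space. Define
$$\bar P(\cdot|s,a)=P(\cdot|s,a)-m(s,a)\nu(\cdot),\qquad G_\pi=\sum_{t\ge0}\bar P_\pi^{\,t},\qquad \tau^\pi=G_\pi1\ge1 .$$
On a countable space we normally choose a state $0$ and take $\nu=\delta_0$ and $m(s,a)=P(0|s,a)$. Then $G_\pi f$ is the expected sum of $f$ before the next visit to $0$. By iteration, nonnegative functions $f,u$ satisfy
$$f+\bar P_\pi u\le u\quad\Longrightarrow\quad G_\pi f\le u. \tag{1}$$

A policy has *finite cost* if $\nu(G_\pi(1+c_\pi))<\infty$. It then has the invariant distribution $d^\pi=\nu G_\pi/\nu(\tau^\pi)$ and the average cost $J^\pi=d^\pi(c_\pi)$. Let $J^*$ be the infimum of $J^\pi$ over these policies.

A finite-cost policy is *stable* if $G_\pi(1+c_\pi)$ is finite everywhere. Its relative value function and advantage function are
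$$h^\pi=G_\pi(c_\pi-J^\pi),\qquad A^\pi(s,a)=c(s,a)-J^\pi+Ph^\pi(s,a)-h^\pi(s).$$
Since $\nu(h^\pi)=0$, we have $Ph^\pi=\bar Ph^\pi$ and $(A^\pi)_\pi=0$.

### A. Relationship to Discounted and Finite MDPs

Suppose $\pi'$ improves on $\pi$, meaning that $g=-(A^\pi)_{\pi'}\ge0$. An $O(1/T)$ rate for NPG follows if the successive improvements $g$ are summable under $d^{\pi^*}$. With discounting this is immediate, because the value function drops by at least $g(s)$ at every state $s$.

In a finite irreducible average-cost problem, we have instead
$$J^\pi-J^{\pi'}=d^{\pi'}(g),\qquad h^\pi-h^{\pi'}=G_{\pi'}\big(g-(J^\pi-J^{\pi'})\big).$$
The second expression has no fixed sign. The proof in [4] uses the first, and pays $1/\Delta$ to pass from $d^{\pi'}$ to $d^{\pi^*}$. We will repair the second.

## III. Average-Cost NPG

We abbreviate $J^{\pi_k},h^{\pi_k},A^{\pi_k}$ to $J_k,h_k,A_k$.

---

**Algorithm 1** Average-Cost NPG

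**Input:** steps $\beta_k>0$ and a stable policy $\pi_0$ with $P|h_0|(s,a)<\infty$ for all $(s,a)$

**for** $k=0,\dots,T-1$

1: Evaluate $A_k$.

2: At every state, set $\pi_{k+1}(da|s)\propto e^{-\beta_kA_k(s,a)}\,\pi_k(da|s)$.

**end for**

**Output:** $\pi_T$

---

When the action sets are finite we also consider *policy iteration*, in which $\pi_{k+1}$ chooses a minimizer of $A_k(s,\cdot)$.

*Assumption 1:* There are a number $\lambda>J_0$ and a finite function $W\ge0$ with $0<\nu(W)<\infty$ such that:

(a) $\ell(s,a):=c(s,a)-\lambda+W(s)-\bar PW(s,a)\ge0$ for all $(s,a)$.

(b) If $\tau^\pi$ is finite everywhere, then the functions $\bar P_\pi^{\,t}W$ are finite and tend to $0$ pointwise. $\diamond$

Part (a) says that the chain cannot keep its cost below $\lambda$ indefinitely without regenerating. Policies that drift to infinity at high cost are allowed. Part (b) is automatic when $W$ is bounded, as it is in both applications.

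We use the notation
$$H=h_0+W,\qquad \kappa=\frac{\lambda}{\lambda-J_0},\qquad D^\pi(s)=\mathsf D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s)\big).$$

### A. Convergence Analysis of Algorithm 1

Assumption 1 is in force throughout this subsection. We start from the performance difference identity [21], then establish pointwise monotonicity, and finally derive the rates.

**Lemma 1.** *If $\pi$ has finite cost, $\pi'$ is stable and $d^\pi(|h^{\pi'}|)<\infty$, then $J^\pi-J^{\pi'}=d^\pi\big((A^{\pi'})_\pi\big)$.*

*Proof.* Integrate the definition of $A^{\pi'}$ and use $d^\pi P_\pi=d^\pi$. $\square$

*1) Pointwise monotonicity:* For a stable policy with $J^\pi<\lambda$, define
$$\Phi^\pi=\frac{h^\pi+W}{\lambda-J^\pi},\qquad\text{so that}\qquad \nu(\Phi^\pi)=\frac{\nu(W)}{\lambda-J^\pi}. \tag{2}$$
Define also the nonnegative kernel
$$K(\cdot|s,a)=\bar P(\cdot|s,a)+\frac{\ell(s,a)}{\nu(W)}\,\nu(\cdot),$$
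whose mass may exceed one. The next lemma identifies $\Phi^\pi$ as the value function of a total-cost problem with kernel $K$ and unit costs. The advantages in that problem are proportional to the original ones.

**Lemma 2.** *(i) If $\pi$ is stable and $J^\pi<\lambda$, then*
$$\Phi^\pi=G_\pi\Big(1+\frac{\ell_\pi}{\lambda-J^\pi}\Big)\ge1, \tag{3}$$
$$1+K\Phi^\pi(s,a)=\Phi^\pi(s)+\frac{A^\pi(s,a)}{\lambda-J^\pi}. \tag{4}$$
*In particular, $\Phi^\pi=1+K_\pi\Phi^\pi$.*

*(ii) Let $\pi$ be any policy. Suppose $f\ge0$ is finite, $\nu(f)<\infty$ and $1+K_\pi f\le f$. Then $\pi$ is stable, $J^\pi<\lambda$ and $\Phi^\pi\le f$.*

*Proof.* Suppose $\tau^\pi$ is finite everywhere. Apply $\sum_{t<n}\bar P_\pi^{\,t}$ to the identity $\ell_\pi+\lambda+\bar P_\pi W=c_\pi+W$, cancel common terms, and let $n\to\infty$. Assumption 1(b) gives
$$G_\pi\ell_\pi+\lambda\tau^\pi=G_\pi c_\pi+W. \tag{5}$$
If $\pi$ is stable, integration against $\nu$ gives
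$$\nu(W)=\nu(G_\pi\ell_\pi)+(\lambda-J^\pi)\,\nu(\tau^\pi). \tag{6}$$

(i) Subtracting $J^\pi\tau^\pi$ from (5) proves (3). In particular $h^\pi\ge-W$, so $Ph^\pi$ is well defined in $(-\infty,\infty]$. By (2) and the definition of $\ell$,
$$(\lambda-J^\pi)(1+K\Phi^\pi)=\lambda-J^\pi+\bar Ph^\pi+\bar PW+\ell=c-J^\pi+Ph^\pi+W .$$
The right side equals $A^\pi+h^\pi+W$, which proves (4).

(ii) Let $\xi=\nu(f)/\nu(W)$, which is positive because $f\ge1$. The hypothesis reads $1+\xi\ell_\pi+\bar P_\pi f\le f$. Hence $G_\pi(1+\xi\ell_\pi)\le f$ by (1), and $\pi$ is stable by (5). Integration against $\nu$ gives
$$\nu(\tau^\pi)+\xi\,\nu(G_\pi\ell_\pi)\le\xi\,\nu(W).$$
Comparing with (6), we obtain $\xi(\lambda-J^\pi)\ge1$. Thus $J^\pi<\lambda$, and (3) gives $\Phi^\pi\le G_\pi(1+\xi\ell_\pi)\le f$. $\square$

When $W$ is bounded, we have $c\le\ell+\lambda+\|W\|_\infty$. Then (3) gives
$$G_\pi(1+c_\pi)\le C\,\Phi^\pi, \tag{7}$$
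where $C$ depends only on $\lambda$ and $\|W\|_\infty$.

We also need a standard property of exponential weights. It requires no upper bound on the losses.

**Lemma 3.** *Let $q_k$ be finite functions of the action, each bounded below, and let $p_{k+1}\propto e^{-\beta_kq_k}p_k$ be probability measures. Then $p_{k+1}(q_k)\le p_k(q_k)$, and for every probability measure $p$,*
$$\sum_{k<T}\beta_k\,p_{k+1}(q_k)\le\sum_{k<T}\beta_k\,p(q_k)+\mathsf D_{\rm KL}(p\|p_0).$$

*Proof.* Let $z_k=p_k(e^{-\beta_kq_k})$. Then
$$\beta_kp_{k+1}(q_k)=-\log z_k-\mathsf D_{\rm KL}(p_{k+1}\|p_k)\le-\log z_k .$$
Jensen's inequality gives $-\log z_k\le\beta_kp_k(q_k)$, which proves the first claim. With $q=\sum_{k<T}\beta_kq_k$ we have $\prod_{k<T}z_k=p_0(e^{-q})$. The second claim follows from the Gibbs inequality $-\log p_0(e^{-q})\le p(q)+\mathsf D_{\rm KL}(p\|p_0)$. $\square$

Write $\Phi_k=\Phi^{\pi_k}$ and $g_k=-(A_k)_{\pi_{k+1}}$.

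**Lemma 4.** *For Algorithm 1 with arbitrary steps, and for policy iteration, every iterate is well defined and stable, $g_k\ge0$, and at every state*
$$\Phi_{k+1}\le1+K_{\pi_{k+1}}\Phi_k=\Phi_k-\frac{g_k}{\lambda-J_k}. \tag{8}$$
*Consequently $J_k$ is nonincreasing, $0\le h_k+W\le\kappa H$, and $\sum_{k\ge0}g_k\le\kappa H$.*

*Proof.* Suppose $\pi_k$ is stable, $J_k<\lambda$ and $\Phi_k\le\Phi_0$. Since $0\le K\Phi_k\le K\Phi_0<\infty$, identity (4) shows that $A_k(s,\cdot)$ is finite and bounded below. The update is therefore well defined. We have $g_k\ge0$, by Lemma 3 for NPG and directly for policy iteration.

Averaging (4) under $\pi_{k+1}$ gives the equality in (8). Lemma 2(ii) with $f=\Phi_k$ now shows that $\pi_{k+1}$ is stable, $J_{k+1}<\lambda$ and $\Phi_{k+1}\le\Phi_k$. Therefore
$$\Phi_{k+1}=1+K_{\pi_{k+1}}\Phi_{k+1}\le1+K_{\pi_{k+1}}\Phi_k .$$
This proves (8) and completes the induction.

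By (2), $J_k$ is nonincreasing. Finally, $h_k+W\le\lambda\Phi_0=\kappa H$, and the bounds $g_k\le\lambda(\Phi_k-\Phi_{k+1})$ telescope. $\square$

*2) Rates of convergence:* The improvements are now summable at each state, so they can be integrated against any stationary distribution.

**Theorem 5.** *Run Algorithm 1 with any constant step $\beta>0$. For every finite-cost policy $\pi$ with $d^\pi(H+W)<\infty$ and every $T\ge1$,*
$$T\,(J_T-J^\pi)\le\sum_{k<T}(J_k-J^\pi)\le\frac{d^\pi(D^\pi)}{\beta}+\kappa\,d^\pi(H).$$
*If $\pi$ is optimal and $d^\pi(D^\pi)<\infty$, then $\sum_k(J_k-J^*)<\infty$ and $J_T-J^*=o(1/T)$.*

*Proof.* Apply Lemma 3 with $q_k=A_k(s,\cdot)$, and then Lemma 4. For every state $s$ and every action distribution $p$,
$$-\sum_{k<T}p\big(A_k(s,\cdot)\big)\le\frac{\mathsf D_{\rm KL}(p\|\pi_0(\cdot|s))}{\beta}+\kappa H(s). \tag{9}$$
Take $p=\pi(\cdot|s)$ and integrate against $d^\pi$. Lemma 1 applies because $|h_k|\le\kappa H+W$, and it gives the second inequality. The other claims follow because $J_k$ is nonincreasing. $\square$

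**Theorem 6.** *Let $\pi$ be a policy and $V$ a finite function with $\nu(V)<\infty$. Suppose that, for some $\theta\in(0,1)$ and $\bar D<\infty$,*
$$\bar P_\pi V\le\theta V,\qquad V\ge1+c_\pi+W+H,\qquad D^\pi\le\bar DV .$$
*Set*
$$M=\frac{\nu(V)}{\lambda-J_0},\qquad \rho=1-\frac{(1-\theta)^2}{1-\theta+M},\qquad C_0=\frac{\lambda^2M}{\nu(W)}\Big(1+\frac M{1-\theta}\Big).$$
*If $\beta_{k+1}\ge r\beta_k$ for all $k$, where $r>1$ is arbitrary, then Algorithm 1 satisfies*
$$J_{k+1}-J^\pi\le C_0\Big(1+\frac{\bar D}{\beta_0}\Big)\bar\rho^{\,k},\qquad \bar\rho=1-(1-\rho)(1-1/r).$$
*Policy iteration satisfies $J_k-J^\pi\le C_0\rho^k$, without the condition on $D^\pi$.*

*Proof.* The policy $\pi$ is stable because $G_\pi V\le V/(1-\theta)$. We may assume $J^\pi<J_0$, since otherwise there is nothing to prove.

We first find a weight for which $K_\pi$ is a contraction. Let $\Lambda=G_\pi\ell_\pi$. Since $\ell_\pi\le c_\pi+W\le V$, we have $\Lambda\le V/(1-\theta)$. By (6), $\nu(W)-\nu(\Lambda)\ge\lambda-J_0$. Hence
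$$K_\pi\Lambda\le\Lambda-\frac{\lambda-J_0}{\nu(W)}\ell_\pi,\qquad K_\pi V\le\theta V+\frac{\nu(V)}{\nu(W)}\ell_\pi .$$
The function $V'=V+M\Lambda$ satisfies $V'\le(1+M/(1-\theta))V$, and therefore
$$K_\pi V'\le V'-(1-\theta)V\le\rho V' .$$

Let $e_k=\sup_s(\Phi_k-\Phi^\pi)^+(s)/V'(s)$. Then $e_k\le1/(\lambda-J_0)$. Since $\Phi^\pi=1+K_\pi\Phi^\pi$,
$$1+K_\pi\Phi_k\le\Phi^\pi+\rho e_kV'. \tag{10}$$
For policy iteration, (4) shows that $\pi_{k+1}$ minimizes $K\Phi_k$. Thus (8) and (10) give $e_{k+1}\le\rho e_k$.

For NPG, (4) shows that the update is exponential weighting with losses $1+K\Phi_j$ and steps $b_j=\beta_j(\lambda-J_j)$. Let $B_k=\sum_{j\le k}b_j$. By (8) and Lemma 3,
$$B_k\Phi_{k+1}\le\sum_{j\le k}b_j(1+K_{\pi_{j+1}}\Phi_j)\le\sum_{j\le k}b_j(1+K_\pi\Phi_j)+D^\pi .$$
Using (10), we obtain
$$e_{k+1}\le y_k:=\frac{\bar D+\rho\sum_{j\le k}b_je_j}{B_k}.$$
It follows that $B_{k+1}y_{k+1}\le(B_k+\rho b_{k+1})y_k$. Since $b_{j+1}\ge rb_j$, we have $b_{k+1}/B_{k+1}\ge1-1/r$, so $y_{k+1}\le\bar\rho y_k$. Also $y_0\le(1+\bar D/\beta_0)/(\lambda-J_0)$.

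Finally, (2) gives
$$J_k-J^\pi=\frac{(\lambda-J_k)(\lambda-J^\pi)}{\nu(W)}\,\nu(\Phi_k-\Phi^\pi)\le\frac{\lambda^2\nu(V')}{\nu(W)}\,e_k ,$$
and both bounds follow. $\square$

Convergence without a rate needs only a tail condition.

**Theorem 7.** *Let the action sets be finite. Consider policy iteration, or Algorithm 1 with $\sum_k\beta_k=\infty$ and $\pi_0$ of full support. Then $(J_k,h_k)$ converges pointwise to a solution $(J_\infty,h_\infty)$ of*
$$J_\infty+h_\infty(s)=\min_a\{c(s,a)+Ph_\infty(s,a)\}. \tag{11}$$
*Moreover, $J_\infty\le J^\pi$ for every finite-cost policy $\pi$ with*
$$\liminf_{t\to\infty}\nu(\bar P_\pi^{\,t}H)=0. \tag{12}$$

*Proof.* By Lemma 4, $J_k$ and $\Phi_k$ decrease to limits, so $h_k$ converges. Dominated convergence gives $\nu(h_\infty)=0$ and $A_k\to A_\infty:=c-J_\infty+Ph_\infty-h_\infty$. Since $\min_aA_k\le0$, we have $\min_aA_\infty\le0$.

Lemma 4 also gives $g_k\to0$. For policy iteration, this says that $\min_aA_\infty=0$. For NPG, Lemma 3 with $p=\delta_a$ gives
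$$-\sum_{k<T}\beta_k\big(g_k(s)+A_k(s,a)\big)\le\log\frac1{\pi_0(a|s)} .$$
Dividing by $\sum_{k<T}\beta_k$ and letting $T\to\infty$ shows that $A_\infty\ge0$. This proves (11).

Now iterate $h_\infty\le c_\pi-J_\infty+\bar P_\pi h_\infty$, integrate against $\nu$, and use $h_\infty\le\kappa H$:
$$0\le\sum_{j<t}\nu\big(\bar P_\pi^{\,j}(c_\pi-J_\infty)\big)+\kappa\,\nu(\bar P_\pi^{\,t}H).$$
By (12), $0\le(J^\pi-J_\infty)\,\nu(\tau^\pi)$. $\square$

### B. Discussion: Assumption 1 and the Tail Condition

On countable spaces, Assumption 1 follows from reachability together with the classical near-monotonicity condition on the cost [22].

**Lemma 8.** *Let $\mathcal S$ be countable and the action sets finite. Suppose state $0$ is reachable from every state under every policy. Then for each finite set $F$ there is a bounded function $N_F\ge0$ with $N_F\ge1_F+\bar PN_F$ for all actions.*

*If in addition $\{s:\min_ac(s,a)<\lambda\}$ is finite for some $\lambda>J_0$, then Assumption 1 holds with a bounded $W$.*

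*Proof.* Let $E_0=\emptyset$, and let $E_{j+1}$ consist of the states from which every action enters $\{0\}\cup E_j$ with positive probability. These sets increase. Each state outside their union has an action that surely avoids both $0$ and the union. A policy using those actions would never reach $0$, so the union is $\mathcal S$.

Thus $F\subset E_n$ for some $n$. By induction on $j$, the minimal probability over all control strategies of hitting $0$ within $j$ steps is positive at each state of $E_j$. Let $p>0$ be its minimum over $F$ for $j=n$. Under any strategy, the expected number of visits to $F$ before the next visit to $0$ is then at most $n/p$.

Consequently the iteration $N\mapsto1_F+\max_a\bar PN$, started from $0$, increases to a fixed point $N_F\le n/p$. For the second claim, take $F=\{0\}\cup\{s:\min_ac(s,a)<\lambda\}$ and $W=\lambda N_F$. $\square$

Every finite irreducible MDP is covered. Theorem 5 therefore includes the $O(1/T)$ convergence of [4], with a different constant.

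On a finite irreducible MDP, (12) is automatic. On a countable one it cannot be omitted.

**Proposition 9.** *There is a countable MDP with at most two actions per state and costs in $\{0,1\}$ such that:*

- *every policy is irreducible and positive recurrent, and Assumption 1 holds;*
- *from the uniform policy, Algorithm 1 with any steps has $J_k=9/11$ for all $k$, while $J^*\le3/4$.*

*Proof.* The states are $0$ and $i,i'$ for $i\ge1$. The cost is $0$ at state $0$ and $1$ elsewhere. The transitions are as follows.

- From $0$, move to each of $i$ and $i'$ with probability $\frac32\,4^{-i}$.
- From $i'$, move to $0$ with probability $1/(1+2^i)$, and otherwise stay.
- From $i$, the action *stop* leads to $i'$. The action *go* leads to $i+1$ or $0$ with equal probability.

Every policy is irreducible. Define $u(i)=2+2^i$, $u(i')=1+2^i$ and $u(0)=11/2$. Then $u=1+\bar Pu$ for every action, so (1) gives $\tau^\pi\le u$ for every policy. Thus all policies are positive recurrent, and $J^\pi=1-1/\tau^\pi(0)$. Assumption 1 holds with $\lambda=1$ and $W=1_{\{0\}}$. For this choice $\ell=0$, $K=\bar P$ and $\Phi^\pi=\tau^\pi$.

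For the uniform policy, the difference $\delta=u-\tau^{\pi_0}$ vanishes at primed states and satisfies $\delta(i)=\delta(i+1)/4$. Since $0\le\delta(i)\le2+2^i$, it vanishes everywhere. By (4), $A_0\equiv0$. The algorithm therefore never moves, and $J_k=9/11$.

The policy that always chooses *go* has $\tau(i)=2$ and $\tau(0)=4$. Its cost is $3/4$. $\square$

The exponent in Theorem 5 cannot be improved, even for a fixed MDP. Let the states $i\ge1$ be drawn independently with probabilities $1/(i(i+1))$, so that we may take $m\equiv1$ and $W\equiv\lambda$. Give state $i$ two actions, with costs $0$ and $2^{-i}$. From the uniform policy,
$$J_T-J^*=\sum_i\frac{2^{-i}}{i(i+1)\,(1+e^{\beta T2^{-i}})}=\Omega\Big(\frac1{T\log^2T}\Big),$$
as the term $i=\lceil\log_2T\rceil$ shows.

### C. Application: Queueing Networks

Let $\mathcal S=\mathbb Z_+^n$, with finite action sets and holding cost $c(x)=\sum_iw_ix_i$, where every $w_i>0$. Here $|\cdot|$ is the $\ell_1$ norm, and $C$ denotes a constant that may change from line to line. We consider networks with four properties.

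- **(Q1)** Every transition $x\to x'$ satisfies $|x'-x|\le L$.
- **(Q2)** The empty state is reachable from every state under every policy.
- **(Q3)** For all $x,y$ and $a\in\mathcal A(x)$, there are $a'\in\mathcal A(y)$ and a coupling of the next states with $|(y'-x')^+|\le|(y-x)^+|$.
- **(Q4)** Some policy $\bar\pi$ satisfies $P_{\bar\pi}v\le v-|x|+C$ for a function $0\le v\le C(1+|x|^2)$.

Property (Q3) says that one copy of the network can imitate another without increasing its number of excess jobs.

*Generalized switches.* Let $x'=(x-R)^++Z$, where $R$ and $Z$ are independent, bounded, nonnegative integer vectors. The service $R$ has a law determined by the schedule $a$, with mean $\mu(a)$. The arrivals $Z$ are i.i.d. with $\mathbb P(Z=0)>0$. At $x\ne0$, the admissible schedules are those that serve some waiting job with positive probability, and at $0$ all schedules are admissible. Suppose some convex combination of the $\mu(a)$ strictly exceeds $\mathbb EZ$ in every coordinate.

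Then (Q1) and (Q2) are immediate. For (Q3), use the same schedule and the same randomness if $a\in\mathcal A(y)$. Otherwise $a$ would serve nothing at $y$, and replacing it by an admissible schedule can only decrease $y'$.

For (Q4), take the softmax version of MaxWeight [23]:
$$\bar\pi(a|x)\propto e^{\langle x,\mu(a)\rangle},\qquad a\in\mathcal A(x). \tag{13}$$
Its mean weight is within $\log|\mathcal A|$ of the maximum weight. Since $\mathbb E\|x'\|_2^2\le\|x\|_2^2+2\langle x,\mathbb EZ-\mu(a)\rangle+C$, a multiple of $\|x\|_2^2$ serves as $v$.

**Theorem 10.** *Assume (Q1)–(Q4). Let $\pi_0$ be any stable policy for which $|h_0(x)|$ and $\max_a\log(1/\pi_0(a|x))$ grow at most polynomially. For a generalized switch, (13) is such a policy. Then all iterates of Algorithm 1 are stable, and:*

*(i) For every constant step, $\sum_k(J_k-J^*)<\infty$ and $J_T-J^*=o(1/T)$.*

*(ii) If $\beta_{k+1}\ge r\beta_k$ for some $r>1$, then $J_k-J^*$ tends to zero geometrically.*

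*Policy iteration also converges geometrically, without the condition on $\log(1/\pi_0)$.*

*Proof.* By Lemma 8, Assumption 1 holds with bounded $W$ for arbitrarily large $\lambda$. We will construct an optimal policy with an exponential Lyapunov function.

We use the following consequence of Lemma 8 three times. If $u,f\ge0$ are finite and $P_\pi u\le u-f$ outside a finite set $F$, then for large $C$,
$$\bar P_\pi(u+CN_F)\le u+CN_F-f\quad\text{everywhere}. \tag{14}$$

*Step 1: an optimal policy with a quadratic value function.* Apply (14) to $\bar\pi$, with $u=v$ and $f=(1+|x|)/2$. By (1), $\bar\pi$ is stable and $|h^{\bar\pi}|\le C(1+|x|^2)$. This also verifies the claim about (13). Fix $\lambda>\max(J_0,J^{\bar\pi})$.

Run policy iteration from $\bar\pi$. Theorem 7 and Lemma 4 give a solution $(J_\infty,h)$ of (11) with $-W\le h\le C(1+|x|^2)$.

By (Q1), a network started at $x$ holds at least $|x|-tL$ jobs at time $t$. Every policy therefore satisfies
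$$1+|x|^2\le C\,G_\pi(1+c)(x). \tag{15}$$
Since $\bar P_\pi^{\,t}G_\pi(1+c)$ is a tail of the series defining $G_\pi(1+c)$, it follows that
$$\bar P_\pi^{\,t}(1+|\cdot|^2)(x)\to0\quad\text{whenever }G_\pi(1+c)(x)<\infty. \tag{16}$$
Thus (12) holds in this run for every finite-cost policy, and $J_\infty=J^*$.

Let $\sigma$ choose minimizers in (11), and let $\Phi=(h+W)/(\lambda-J^*)$. Passing to the limit in (4) gives $\Phi=1+K_\sigma\Phi$. By Lemma 2(ii), $\sigma$ is stable and $\Phi^\sigma\le\Phi$. By (2), $\sigma$ is optimal.

Set $U=(h+\|W\|_\infty)^{1/2}$. The upper bound on $h$, together with (7) and (15), gives
$$C^{-1}(1+|x|)\le U(x)\le C(1+|x|).$$

*Step 2: negative drift.* By Jensen's inequality and (11),
$$P_\sigma U\le\sqrt{U^2-c+J^*}\le U-\frac{c-J^*}{2U}.$$
Hence there is $\delta>0$ such that $P_\sigma U\le U-2\delta$ outside a finite set. By (14) and (1), $\tau^\sigma(x)\le C(1+|x|)$.

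*Step 3: bounded increments.* Let $|y-x|\le L$. Run $X_t$ from $x$ under $\sigma$, and let $Y_t$ start from $y$ and imitate it as in (Q3). Then $|(Y_t-X_t)^+|\le L$ for all $t$. In particular, $c(Y_t)-c(X_t)\le C_1:=L\max_iw_i$ and $|Y_t|\le|X_t|+L$.

By (11), $h(Y_t)-h(X_t)+C_1t$ is a submartingale. Let $\zeta\ge1$ be the next time that $X$ is empty, so that $|Y_\zeta|\le L$. Optional stopping at $\zeta\wedge t$ gives
$$h(y)-h(x)\le C_1\tau^\sigma(x)+C+C\,\mathbb E\big[(1+|X_t|^2)1_{\{\zeta>t\}}\big].$$
The last term tends to zero by (16). Using Step 2 and exchanging $x$ and $y$, we obtain $|h(y)-h(x)|\le C(1+|x|)$. Dividing by $U(x)+U(y)$ gives $|U(y)-U(x)|\le C$.

*Step 4: exponential drift.* We now use Hajek's argument [24]. Since $e^z\le1+z+z^2$ for $|z|\le1$, Steps 2 and 3 give, for small $\eta>0$,
$$P_\sigma e^{\eta U}\le(1-\eta\delta)e^{\eta U}$$
outside a finite set $F$. By (14), $V=e^{\eta U}+CN_F$ satisfies $\bar P_\sigma V\le V-\eta\delta e^{\eta U}$. As $N_F$ is bounded, $\bar P_\sigma V\le\theta V$ for some $\theta<1$. In particular, $d^\sigma(V)<\infty$.

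The function $V$ grows exponentially. A multiple of it therefore dominates $1+c+W+H$ and, for NPG, also $D^\sigma$. Theorems 5 and 6 with $\pi=\sigma$ complete the proof. $\square$

### D. Application: Nonlinear Stochastic Control

Let $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$, and let $|\cdot|$ now denote the Euclidean norm. Consider
$$x'=f(x,u)+w,\qquad w\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0,\qquad c(x,u)=|x|^2+|u|^2 .$$
Assume that $|f(x,u)|\le C(1+|x|+|u|)$ and $|f(x,u)-f(x,u')|\le C|u-u'|$. No continuity in $x$ is required.

Let $\pi_0(\cdot|x)=\mathcal N(u_0(x),I)$, where $|u_0(x)|\le C(1+|x|)$. Assume that $\pi_0$ is quadratically stabilizing: $P_{\pi_0}v\le v-|x|^2+C$ for some function $0\le v\le C(1+|x|^2)$.

**Theorem 11.** *All iterates of Algorithm 1 are stable. There is a constant $C$ such that, for every constant step $\beta$,*
$$J_T-J^*\le\frac{n_u\log T+C(1+\beta)}{\beta T}.$$
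*If $\beta_{k+1}\ge r\beta_k$ for some $r>1$, then $J_k-J^*$ tends to zero geometrically.*

*Proof.* Let $\nu$ be uniform on the unit ball. Let $m(x,u)$ be the volume of that ball times the minimum of the transition density on it. Then $m$ is bounded away from zero on bounded sets. A constant $W$ satisfies $W-\bar PW=mW$, so Assumption 1 holds for any $\lambda$ with a large constant $W$.

Similarly, for a large constant $C'$ we have $\bar P_{\pi_0}(v+C')\le v+C'-(1+|x|^2)/2$. Hence $\pi_0$ is stable and $|h_0|\le C(1+|x|^2)$. By Lemma 4, all iterates are stable and $|h_k|\le C(1+|x|^2)$, uniformly in $k$ and in the steps.

The gradient of $y\mapsto\mathbb Eh_k(y+w)$ is $\mathbb E[h_k(y+w)\Sigma^{-1}w]$, which has norm at most $C(1+|y|^2)$. Therefore, for $|u'-u|\le1$,
$$|A_k(x,u')-A_k(x,u)|\le C|u'-u|\,(1+c(x,u)).$$
In (9), take $p$ uniform on the ball of radius $1/T$ about $u$. Its divergence from $\pi_0(\cdot|x)$ is at most $n_u\log T+C(1+c(x,u))$. Thus, for all $(x,u)$,
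$$-\sum_{k<T}A_k(x,u)\le\frac{n_u\log T}{\beta}+C\Big(1+\frac1\beta\Big)(1+c(x,u)). \tag{17}$$
Integrate against the stationary state-action law of any finite-cost policy $\pi$. Lemma 1 applies because $|h_k|\le C(1+c_\pi)$. Letting $J^\pi\downarrow J^*$ and using the monotonicity of $J_k$ proves the first bound.

For the second claim, let $\sigma_j$, $j\ge2$, be the $j$th iterate of a separate run with constant step $1$. By (7) and Lemma 4, the function $V_j=G_{\sigma_j}(1+c_{\sigma_j})$ satisfies
$$1+|x|^2\le1+c_{\sigma_j}\le V_j\le C(1+|x|^2).$$
Hence $\bar P_{\sigma_j}V_j=V_j-(1+c_{\sigma_j})\le(1-1/C)V_j$, uniformly in $j$.

In that run, the normalizing constants $\pi_k(e^{-A_k})$ are at least one by Jensen's inequality. So $\log(d\sigma_j/d\pi_0)\le-\sum_{k<j}A_k$, and (17) gives $D^{\sigma_j}\le C(\log j)V_j$.

Apply Theorem 6 with $\pi=\sigma_j$ and a fixed multiple of $V_j$, and use the first bound for $J^{\sigma_j}-J^*$. This gives
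$$J_{k+1}-J^*\le C(\log j)(\bar\rho^{\,k}+1/j),$$
where $C$ and $\bar\rho<1$ do not depend on $j$ or $k$. Take $j=1+\lceil\bar\rho^{-k}\rceil$. $\square$

### E. Discussion: Inexact Value Functions

On an infinite state space the advantages must be approximated, and an error could destabilize the system. Suppose that Algorithm 1 uses estimates $\hat A_k$ with
$$|\hat A_k(s,a)-A_k(s,a)|\le\varepsilon\psi(s),\qquad\text{where }\psi(s)\le1+\ell(s,a)\text{ for all }a. \tag{18}$$
An additional error that depends only on $s$ does not affect the update. In the networks above, $\psi$ can be taken proportional to $1+|x|$, so the permitted error grows with the queue lengths.

**Theorem 12.** *Let Assumption 1 and (18) hold, and use a constant step $\beta$. There are $\varepsilon_0,C>0$, depending only on $\lambda$, $J_0$ and $\nu(W)$, with the following property. If $T\varepsilon\le\varepsilon_0$, then $\pi_0,\dots,\pi_T$ are stable, and for every $\pi$ as in Theorem 5,*
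$$\frac1T\sum_{k<T}(J_k-J^\pi)\le\frac1T\Big(\frac{d^\pi(D^\pi)}\beta+C\,d^\pi(H)\Big).$$
*In particular, if $d^\pi(D^\pi)<\infty$, the choice $T=\lfloor\varepsilon_0/\varepsilon\rfloor$ gives average error $O(\varepsilon)$.*

*Proof.* Let $\xi_k=1/(\lambda-J_k)$ and $\gamma=2\varepsilon\max(1,2\xi_0)$. Choose $\varepsilon_0$ so that $T\varepsilon\le\varepsilon_0$ implies $\gamma\le1/2$ and $2T\gamma\nu(W)\le(\lambda-J_0)/2$. We show by induction that $\pi_k$ is stable, $A_k$ is finite and $J_k\le J_0+2k\gamma\nu(W)$. The last bound implies $\xi_k\le2\xi_0$.

Write $\pi'=\pi_{k+1}$. Lemma 3 and (18) give $(A_k)_{\pi'}\le2\varepsilon\psi$. Also $2\varepsilon\xi_k\psi\le\gamma(1+\xi_k\ell_{\pi'})$. Hence (4) gives
$$(1-\gamma)(1+\xi_k\ell_{\pi'})+\bar P_{\pi'}\Phi_k\le\Phi_k .$$
By (1), $G_{\pi'}(1+\xi_k\ell_{\pi'})\le(1+2\gamma)\Phi_k$, so $\pi'$ is stable by (5). Integrating against $\nu$ and using (6) gives $J_{k+1}-J_k\le2\gamma\nu(W)$.

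It follows that $\xi_{k+1}\le(1+C\varepsilon)\xi_k$. By (3), $\Phi_{k+1}\le\alpha\Phi_k$ for some $\alpha=1+O(\varepsilon)$ with $\alpha\ge1$. In particular $A_{k+1}$ is finite, which completes the induction.

As in Lemma 4,
$$\Phi_{k+1}=1+K_{\pi'}\Phi_{k+1}\le\alpha(1+K_{\pi'}\Phi_k)=\alpha(\Phi_k-\xi_kg_k).$$
The functions $\Psi_k=\alpha^{-k}\Phi_k$ decrease, and $g_k\le\lambda\alpha^k(\Psi_k-\Psi_{k+1})$. Therefore $\sum_{k<T}g_k\le\lambda\alpha^T\Phi_0\le CH$.

Lemma 3 applied to $\hat A_k$ now gives
$$-\sum_{k<T}(A_k)_\pi\le\frac{D^\pi}{\beta}+CH+2T\varepsilon\psi .$$
By (3), $\psi\le1+\ell_{\pi_0}\le CH$. Since $|h_k|\le CH+W$, we may integrate against $d^\pi$ and apply Lemma 1. $\square$

## IV. Conclusion

Under Assumption 1, policy improvement decreases $(h^\pi+W)/(\lambda-J^\pi)$ at every state. This fact replaces the ratio of stationary distributions used in the finite theory. It gives stability for all step sizes, an $O(1/T)$ rate for constant steps, and geometric rates for growing steps and for policy iteration, in models with unbounded costs and unstable policies.

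Two limitations remain. The bounds depend on $W$, which can be exponentially large in the initial average cost, so they do not establish polynomial complexity in heavy traffic. Also, Theorem 12 takes the accuracy (18) as given. Achieving that accuracy from a single trajectory is a separate problem.
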